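\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtcolorbox{mybox}{colframe=black}
\newcommand{\Lr}{L_{\mathrm{real}}}
\newcommand{\HH}{\mathcal H}

\title{A Short Proof of Bounded Variance and Generalization for\\ Dynamic Estimators on Data Missing Not at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback in recommendation and advertising is usually missing not at random, and correcting it by inverse propensities becomes unstable when the propensities are small. Ha et al.\ proposed dynamic estimators that minimize a bias-variance objective for each user-item pair. Their main theorem states that the resulting variances and generalization bounds are bounded. We give a short proof by bounding the optimal weight itself. The bound comes from one comparison with a smaller weight, and needs no derivative, no formula for the optimizer and no accuracy of the learned propensities. We recover the original variance bound for every metric in the objective. We bound the original generalization expression under a slope condition, which the authors' linear objective satisfies. For smooth metrics this condition is also necessary: without it the expression diverges. For every metric, we prove a generalization bound that is bounded and never exceeds the original one.
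\end{abstract}

\section{Introduction}

A recommender system sees only the feedback that users choose to give, so different labels are observed with different probabilities, called propensities. Inverse propensity scoring (IPS) \cite{schnabel} and doubly robust (DR) estimation \cite{wang} remove the resulting selection bias. Their weights, however, grow without limit as a propensity approaches zero. Ha et al.\ \cite{ha} temper each weight by an exponent chosen to minimize a combination of bias and variance. Their main guarantee, Theorem~3.7 of \cite{ha}, is that these dynamic estimators have bounded variances and generalization bounds.\footnote{All numbering and comments refer to the arXiv version of \cite{ha} from May 2024.}

The only earlier proof we know is the one in \cite{ha}. It computes biases, variances and tail bounds for the two estimators (Lemmas~D.1, D.2 and D.4), derives a generalization bound (Theorem~3.6), and bounds the variance factor $p(1-p)W^2$ of a pair with propensity $p$ and weight $W$. It then asserts that the generalization bound is bounded as well. This step needs a further argument, because that bound contains $W^2$ without the factor $p(1-p)$.

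In this paper, we bound $W$ directly. For the linear objective with accurate propensities, the idea fits in two lines. The objective is $w_1(1-pW)+w_2p(1-p)W^2$, and $pW\le1$. If a weight $W>1$ does at least as well as the weight $1$, then
\[
w_2\,p(1-p)(W^2-1)\le w_1\,p(W-1).
\]
Cancelling $p(W-1)$ gives $(1-p)W\le w_1/w_2$, so $W=pW+(1-p)W\le1+w_1/w_2$. The estimator is thus a bounded random variable, and every term of its generalization bound is bounded too. Our contributions are the following.
\begin{itemize}
\item[1)] We prove the boundedness theorem from one comparison and one identity, for both estimators at once and for arbitrary learned propensities. The complete proof, including the validity of the generalization bound, is Appendix~\ref{app:main}.
\item[2)] We determine for which smooth metrics the original generalization expression is bounded. It diverges for some metrics suggested in \cite{ha}, and the same proof supplies a bounded replacement.
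\end{itemize}

\section{Preliminaries}

\paragraph{Data missing not at random.}
Index the $n$ user-item pairs by $j$. The observation indicators $o_j$ are independent Bernoulli variables with means $p_j\in(0,1)$, and $\hat p_j\in(0,1)$ are given learned propensities. Each prediction matrix $\hat Y$ in a finite hypothesis space $\HH$ has nonrandom prediction errors $e_j$ and imputed errors $\hat e_j$. Suppressing the dependence on $\hat Y$, we write
\[
\Lr=\frac1n\sum_j e_j,\qquad z_j=e_j-\hat e_j,\qquad Z=\max_{\hat Y\in\HH}\max_j|z_j|.
\]
Throughout, \emph{bounded} means bounded uniformly in the true and learned propensities.

\paragraph{Dynamic estimators.}
Given $f:(0,1)\to(0,1]$ and exponents $\alpha_j\in[0,1]$, the estimator D-DR of \cite{ha} is
\begin{equation}\label{eq:L}
L=\frac1n\sum_j(\hat e_j+o_jW_jz_j),\qquad W_j=f(\hat p_j)^{-\alpha_j}.
\end{equation}
The estimator D-IPS is the case $\hat e_j=0$. For $\rho\in(0,1)$, the generalization bound of \cite[Theorem~3.6]{ha} is $L+B+h_G$, where
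\begin{equation}\label{eq:G}
B=\frac1n\sum_j|(1-p_jW_j)z_j|,\qquad
h_G=\sqrt{\frac{\log(2|\HH|/\rho)}{2n^2}\,\max_{\hat Y\in\HH}\sum_jW_j^2z_j^2}.
\end{equation}

\paragraph{Bias-variance joint optimization.}
Fix a pair and drop its index. As $\alpha$ runs over $[0,1]$, the weight runs over $[1,1/f(\hat p)]$. Hence $\alpha$ is optimal in the sense of \cite{ha} exactly when its weight $W$ minimizes
\begin{equation}\label{eq:J}
J(x)=w_1E_B(|1-px|)+w_2E_V(v(x)),\qquad v(x)=p(1-p)x^2,
\end{equation}
on that interval. Here $w_1,w_2>0$. The absolute value changes nothing when $\hat p=p$ and $f(p)\ge p$, which is the case in which \cite{ha} omits it.

We assume of the \emph{metrics} $E_B,E_V:[0,\infty)\to[0,\infty)$ what the proof in \cite{ha} uses implicitly: $E_B$ is nondecreasing, $E_V$ is strictly increasing, and the constant
\[
K=E_V^{-1}\bigl(rE_B(1)+E_V(1/4)\bigr),\qquad r=w_1/w_2,
\]
is defined. The metrics named in \cite{ha} are $s$, $s^2$ and $\log\cosh s$. Two questions guide what follows.
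\begin{enumerate}
\item[1)] \emph{Does a bounded variance force the expression $h_G$ to be bounded?}
\item[2)] \emph{What does optimality say about a weight if we do not solve for it?}
\end{enumerate}

\section{Boundedness of Dynamic Estimators by Weight Comparison}

We first identify the condition that the original generalization expression requires. We then state the weight bound and the main theorem.

\subsection{Limitations of Variance Control}

Call the metrics \emph{regular} if there are $\Lambda,\mu>0$ such that
\begin{equation}\label{eq:reg}
\begin{aligned}
E_B(s')-E_B(s)&\le\Lambda(s'-s)&&(0\le s\le s'\le1),\\
E_V(s')-E_V(s)&\ge\mu(s'-s)&&(0\le s\le s'\le K).
\end{aligned}
\end{equation}
In that case put $c=r\Lambda/(2\mu)$. The linear objective is regular with $\Lambda=\mu=1$.

\begin{mybox}
\textit{Core Results}
\begin{enumerate}
\item[1)] \textit{A bounded variance does not imply a bounded $h_G$. For smooth metrics, regularity is exactly what is needed.}
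\end{enumerate}
\end{mybox}

\begin{proposition}[Necessity of Regularity]\label{prop:nec}
Let $E_B,E_V$ be continuously differentiable on $[0,\infty)$, with positive derivatives on $(0,\infty)$. They are regular if and only if $E_V'(0)>0$. If $E_V'(0)=0$, $\hat p=p$ and $f(p)\to0$ as $p\to0$, then the optimal weight tends to infinity as $p\to0$. So does $h_G$, provided that this pair has $z_j\ne0$ for some $\hat Y\in\HH$.
\end{proposition}

The proof is in Appendix~\ref{app:nec}. The design principles of \cite{ha} imply $f(p)\to0$. Therefore Theorem~3.7 of \cite{ha}, read as a claim about the particular expression $h_G$, is false for $E_V(s)=s^2$ and $E_V(s)=\log\cosh s$. The proposition explains the form of our theorem and is not used in its proof.

\subsection{Bounded Weights, Variances and Generalization Bounds}

\begin{mybox}
\textit{Core Results}
\begin{enumerate}
\item[2)] \textit{For regular metrics the optimal weights are bounded, and hence so is the original generalization bound.}
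\item[3)] \textit{For all metrics the variance is bounded, and a bounded generalization bound holds.}
\end{enumerate}
\end{mybox}

\begin{lemma}[Weight Comparison]\label{lem:w}
Every minimizer $W$ of \eqref{eq:J} satisfies $pW\le1$ and $v(W)\le K$. If the metrics are regular, then also $W\le1+c$.
\end{lemma}

\begin{theorem}[Boundedness for D-IPS and D-DR]\label{thm:main}
Let every $\alpha_j$ be optimal. The following statements hold for all $p_j$, $\hat p_j$ and $f$.
\begin{enumerate}
\item[(a)] Every $\hat Y\in\HH$ satisfies $B\le Z$ and
\[
\mathbb V[L]\le\frac K{n^2}\sum_jz_j^2\le\frac{KZ^2}{n}.
\]
\item[(b)] If the metrics are regular, then for every $\hat Y\in\HH$ and every observation pattern,
\[
|L-\Lr|\le(1+c)Z,\qquad h_G\le(1+c)Z\sqrt{\frac{\log(2|\HH|/\rho)}{2n}}.
\]
Thus all three terms of $L+B+h_G$ are bounded.
\item[(c)] For any metrics, with probability at least $1-\rho$, all $\hat Y\in\HH$ satisfy
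\[
|L-\Lr|\le B+t,\qquad\text{where}\quad t=\min\Bigl\{h_G,\ Z\sqrt{\frac{K|\HH|}{\rho n}}\Bigr\}.
\]
On this event $\Lr\le L+B+t\le\Lr+2Z+2t$. Thus $L+B+t$ is a bounded generalization bound, and it never exceeds $L+B+h_G$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:main}. Part (a) has the same constant as the variance bound in \cite{ha}. Part (c) is uniform over $\HH$, so it applies to the empirical minimizer and contains Theorem~3.6 of \cite{ha}.

\paragraph{What is simplified.}
For regular metrics, boundedness becomes a deterministic fact: once $W_j\le1+c$, it can be read off \eqref{eq:L} and \eqref{eq:G} without any moment or tail computation. The explicit variance bound and the probability statement follow from a single identity, which replaces the separate lemmas for the two estimators. One could instead complete the argument of \cite{ha} using the formula for the optimal exponent in its Theorem~3.5. That route adds a differentiation and a clipped logarithmic formula, and covers only the linear objective with $\hat p=p$. Our proof uses neither this formula nor the design principles for $f$.

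\section{Examples and Consequences}

The calculations in this section are not needed for the main proof.

\paragraph{Different metrics.}
Lemma~\ref{lem:w} and Proposition~\ref{prop:nec} settle all combinations of the metrics named in \cite{ha}.
\begin{center}
\begin{tabular}{lll}
\toprule
$E_B(s)$ & $E_V(s)$ & Optimal weight\\
\midrule
$s$ & $s$ & $W\le1+r/2$\\
$s^2$ & $s$ & $W\le1+r$\\
$\log\cosh s$ & $s$ & $W\le1+(r/2)\tanh1$\\
any of these & $s^2$ or $\log\cosh s$ & unbounded; parts (a) and (c) still apply\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{The linear objective.}
Let both metrics be $s$, with $\hat p=p\le f(p)<1$. Then $J$ is a parabola with vertex $r/(2(1-p))$, and $W$ is the nearest point of $[1,1/f(p)]$. Taking logarithms, the optimal exponent is the point of $[0,1]$ nearest to $\log(2(1-p)/r)/\log f(p)$. This is Theorem~3.5 of \cite{ha}. For $f(p)=p$ and $p=1/(1+r/2)$ we get $W=1+r/2$, so the weight bound is attained. With the values $w_1=1$ and $w_2=0.1$ from the experiments of \cite{ha}, no weight exceeds $6$.

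\paragraph{The squared objective.}
Let both metrics be $s^2$, with $r=2$ and $\hat p=f(p)=p$. Since $J'(1)<0<J'(1/p)$, the minimizer is stationary, which means $p(1-p)^2W^3=1-pW$. Hence $W\sim p^{-1/3}$ and $v(W)\sim p^{1/3}$ as $p\to0$. The variance factor vanishes while the weight diverges.

\paragraph{Unbiased estimators.}
If a function of $o_j$ has mean $e_j$ and equals $a_j$ at $o_j=0$, it must be $a_j+o_j(e_j-a_j)/p_j$. Its variance is $(1-p_j)(e_j-a_j)^2/p_j$, and its range has length $|e_j-a_j|/p_j$. For fixed $e_j\ne a_j$, both diverge as $p_j\to0$. This recovers Theorem~3.4 of \cite{ha}, with unbiasedness understood term by term as in the proof there.

\paragraph{Unknown propensities.}
In practice one minimizes \eqref{eq:J} with $\hat p$ in place of $p$. For regular metrics, Lemma~\ref{lem:w} applied to $\hat p$ still gives $W\le1+c$. Part (b) therefore persists, with $B\le(1+c)Z$ and $\mathbb V[L]\le(1+c)^2Z^2$, whatever the true propensities are.

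\paragraph{Large hypothesis spaces.}
Nemirovski's inequality \cite[Corollary~3.5]{dumbgen} states that independent centered vectors $X_j\in\mathbb R^d$ satisfy $\mathbb E\|\sum_jX_j\|_\infty^2\le8\log(2d)\sum_j\mathbb E\|X_j\|_\infty^2$. Take $X_j=((o_j-p_j)W_jz_j/n)_{\hat Y\in\HH}$, for which $\mathbb E\|X_j\|_\infty^2\le KZ^2/n^2$. By Markov's inequality, the second entry of the minimum in (c) may be replaced by $Z\sqrt{8K\log(2|\HH|)/(\rho n)}$. At fixed confidence, the rate $\sqrt{\log(2|\HH|)/n}$ thus holds for every metric.

\section{Related Work}

The estimators, the objective and the boundedness statement are due to Ha et al.\ \cite{ha}. So is the comparison with $\alpha=0$ that yields the constant $K$; it is the case $x=1$ of inequality \eqref{eq:cmp} below. What we add is to keep the differences on both sides and cancel their common factor, which bounds the weight itself. The closest earlier idea is that of Su et al.\ \cite{su}. In contextual bandits, they optimize directly over the weights and show that penalizing absolute bias and a second moment leads to clipping. Lemma~\ref{lem:w} is an analogue for the objective \eqref{eq:J}, which in general has no explicit minimizer. Truncated importance weights were analyzed by Ionides \cite{ionides}, and powers of propensities by Aouali et al.\ \cite{aouali}. The use of Hoeffding's inequality with a union bound follows \cite{schnabel,wang,ha}.

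\section{Conclusions}

The stability of dynamic estimators follows from comparing an optimal weight with a smaller one. This comparison bounds the variance for every metric. For regular metrics it also bounds the weight, and with it the original generalization bound. For smooth metrics that are not regular, the original expression diverges, but the variance estimate still gives a bounded generalization bound.

\appendix

\section{Proof of the Limitation of Variance Control}\label{app:nec}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Regularity forces $E_V'(0)\ge\mu>0$. Conversely, if $E_V'(0)>0$, then \eqref{eq:reg} holds with $\Lambda=\max_{[0,1]}E_B'$ and $\mu=\min_{[0,K]}E_V'>0$.

Suppose $E_V'(0)=0$, and fix $M>1$. For small $p$ we have $pM<1$ and $M<1/f(p)$. As $p\to0$, uniformly for $x\in[1,M]$,
\[
\frac{J'(x)}p=-w_1E_B'(1-px)+2w_2(1-p)x\,E_V'(v(x))\longrightarrow-w_1E_B'(1)<0.
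\]
So for small $p$ the objective is strictly decreasing on $[1,M]$, and every minimizer is at least $M$. Since $M$ is arbitrary, $W\to\infty$. Finally, $h_G\ge(W_j|z_j|/n)\sqrt{\log(2|\HH|/\rho)/2}$ by \eqref{eq:G}.
\end{proof}

\section{Proofs of Boundedness for Dynamic Estimators}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
If $pW>1$, then the feasible weight $1/p\in(1,W)$ has zero bias factor and a smaller variance factor, contradicting optimality. Hence $pW\le1$. For $1\le x\le W$, the inequality $J(W)\le J(x)$ now reads
\begin{equation}\label{eq:cmp}
E_V(v(W))-E_V(v(x))\le r\bigl[E_B(1-px)-E_B(1-pW)\bigr].
\end{equation}
The right side is at most $rE_B(1)$, and $v(1)\le1/4$. Taking $x=1$ gives $v(W)\le K$.

For regular metrics, \eqref{eq:reg} and \eqref{eq:cmp} give
\[
\mu\,p(1-p)(W^2-x^2)\le r\Lambda\,p(W-x).
\]
We may assume $W>1$. Cancel $p(W-x)$ and let $x\uparrow W$ to get $(1-p)W\le c$. Hence $W=pW+(1-p)W\le1+c$.
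\end{proof}

Part (c) of the theorem uses Chebyshev's inequality and Hoeffding's inequality \cite{hoeffding}. The latter states that a sum $S$ of independent centered variables, lying in intervals of lengths $\ell_j$ that are not all zero, satisfies $\Pr(|S|>s)\le2\exp(-2s^2/\sum_j\ell_j^2)$ for $s>0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $S=\frac1n\sum_j(o_j-p_j)W_jz_j$. By \eqref{eq:L},
\begin{equation}\label{eq:id}
L-\Lr=\frac1n\sum_j(o_jW_j-1)z_j=S-\frac1n\sum_j(1-p_jW_j)z_j.
\end{equation}
The terms of $S$ are independent and centered. The $j$th has variance $p_j(1-p_j)W_j^2z_j^2/n^2$ and lies in an interval of length $W_j|z_j|/n$.

(a) We have $\mathbb V[L]=\mathbb V[S]$. Lemma~\ref{lem:w} gives $p_j(1-p_j)W_j^2\le K$ and $0\le1-p_jW_j\le1$, and both bounds follow.

(b) Insert $1\le W_j\le1+c$ into the middle expression of \eqref{eq:id} and into \eqref{eq:G}.

(c) Fix $\hat Y$. If all $z_j$ vanish, then $S=0$. Otherwise Hoeffding's and Chebyshev's inequalities give, respectively,
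\[
\Pr(|S|>h_G)\le\frac\rho{|\HH|},\qquad
\Pr\Bigl(|S|>Z\sqrt{\frac{K|\HH|}{\rho n}}\Bigr)\le\frac\rho{|\HH|}.
\]
Since $t$ is one of these two nonrandom thresholds, $\Pr(|S|>t)\le\rho/|\HH|$. A union bound over $\HH$ and \eqref{eq:id} complete the proof.
\end{proof}

\end{document}
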